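# N4SID with Band-Limited Inputs: When Longer Horizons Turn Noise Zeros into Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplified N4SID algorithm of Van Overschee and De Moor is biased for a finite number of block rows, and the accepted remedy is to use more of them. We determine when this works. We assume infinite data, equal past and future horizons, and a stable, strictly minimum phase innovation model whose modes are all excited both by the input and by the noise. The input has a spectral density that is positive definite almost everywhere on finitely many frequency bands, and no power elsewhere.

If the bands fill the circle, the bias vanishes exponentially. If they leave a gap, the term that the algorithm discards grows exponentially, at a rate that we compute exactly from the Green function of the bands. For single-output systems this gives a sharp threshold between convergence and non-convergence of the identified poles. For every plant and every gap, noise zeros close enough to the unit circle make all the identified poles converge to those zeros. In the same regime, with a scalar low-pass input, the variant used in canonical variate analysis sends all its poles to −1.

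**Key words:** Subspace identification, oblique projection, non-steady state Kalman filter, band-limited input, Green function

## 1 Introduction

Van Overschee & De Moor (1994), cited below as VODM, gave two subspace algorithms for combined deterministic-stochastic systems. Both project $i$ future outputs onto $i$ past outputs and $2i$ inputs. This projection contains the state of a non-steady state Kalman filter, and Algorithm 1 uses it to obtain the plant exactly. Algorithm 2 simply deletes the future inputs from the projection and treats the rest as the state. The same oblique projection underlies canonical variate analysis (CVA; Larimore, 1990).

The deletion removes too much, because the initial state of the filter is itself estimated from all $2i$ inputs. In the notation of VODM, the state error is

$$\delta X_i=\mathcal P_i\cdot S(R^{-1})_{mi+1|2mi}\,U_{i|2i-1}. \tag{1}$$

The first factor is the transition matrix of the filter, and it decays exponentially. VODM conclude that the error vanishes as $i\to\infty$, noting in a parenthesis that the second factor should be finite. We ask what the second factor actually does. It is one half of a bounded sum, but the two halves may be large and cancel.

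Later work does not appear to address this.

- The consistency theory for growing horizons (Peternell *et al.*, 1996; Bauer, 2005) keeps the input spectrum away from zero, and the finite sample bounds of He *et al.* (2025) assume white inputs.
- Bauer (2025) allows isolated spectral zeros, for systems without inputs.
- Jansson & Wahlberg (1998) showed that a rank condition can fail at a fixed horizon despite persistent excitation; see also Knudsen (2001). In our setting the rank conditions hold for all large $i$.
- The closest work is that of Chiuso & Picci (2004). They trace poor N4SID estimates to ill-conditioning when the past and the future inputs are nearly collinear. We show that this geometry can make the *limit* wrong even with infinite data, and we find when and how.

The answer is governed by numbers $\tau_1\ge\dots\ge\tau_n$. Each is the modulus of a noise zero times an amplification factor, which depends only on a plant pole and on the support of the input spectrum. Under the assumptions of section 2, Algorithm 2 converges to the plant if $\tau_1<1$, and its poles converge to the noise zeros if $\tau_n>1$. With one output, its poles already fail to converge to those of the plant when $\tau_1>1$. Algorithm 1 finds the exact poles from the same data.

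Exponential decay of prediction errors under a spectral gap goes back to Rosenblatt (1957); see the survey of Babayan & Ginovyan (2022). The new analytic step here is a matching lower bound for *half* of a predictor.

Section 2 fixes the setting. Section 3 gives the size of the discarded term, and section 4 the consequences for the poles. Section 5 treats the CVA variant. Examples and conclusions follow in sections 6 and 7, and the proofs are in the appendices.

## 2 Preliminaries

*This section describes the system, the input and Algorithm 2.*

### 2.1 System and input

Consider the stationary, zero mean innovation model

$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k, \tag{2}$$

with $n$ states, $m$ inputs and $l$ outputs. The noise $e$ is white, has covariance $\Lambda>0$, and is uncorrelated with $u$. Put $F=A-KC$. The eigenvalues of $F$ are the *noise zeros*. Let $\mathbb T$ be the unit circle. The following assumptions hold throughout.

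**(S)** $A$ and $F$ have spectral radius less than one. The pair $(A,C)$ is observable, and $(A,B)$ and $(A,K)$ are controllable.

**(U)** The spectral measure $\mu$ of $u$ is supported on a set $E$ that is either $\mathbb T$ or a finite union of non-degenerate closed arcs. The density of its absolutely continuous part is positive definite almost everywhere on $E$.

Such an input is persistently exciting of every order. As in VODM, the data matrices have infinitely many columns, so we identify their rows with random variables.

We write $\|\cdot\|$ for the root mean square norm, $|\cdot|$ for Euclidean and operator norms, and $\iota=\sqrt{-1}$. The relation $\alpha_i\lesssim\beta_i$ means $\alpha_i\le e^{o(i)}\beta_i$ for large $i$, and $\approx$ means that this holds in both directions.

The map $u_k\mapsto z^kI$ identifies linear functionals of the input with row functions $\phi$, with $\|\phi\|^2=\int\phi\,d\mu\,\phi^*$. The input-driven part $x_0^d$ of the state corresponds to $(zI-A)^{-1}B$.

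### 2.2 The Green function

Let $\nu_E$ be the equilibrium measure of $E$, and put

$$g(z)=\int\log|z-w|\,d\nu_E(w)-\log\operatorname{cap}E,\qquad \gamma=\max_{\mathbb T}g. \tag{3}$$

The Green function $g$ is continuous, vanishes on $E$ and is harmonic elsewhere. For row polynomials $\phi$ of degree at most $2i+n$ we have, uniformly,

$$\|\phi\|\approx\max_E|\phi|, \tag{4}$$

$$|\phi(z)|\le e^{g(z)\deg\phi}\max_E|\phi|. \tag{5}$$

Relation (4) follows from the Erdős–Turán regularity criterion (Stahl & Totik, 1992, Theorems 4.1.1 and 3.2.3), applied to the smallest eigenvalue of the density. Inequality (5) is Bernstein's lemma (Ransford, 1995, section 5.5).

For $|a|<1$ define the *amplification factor*

$$h(a)=e^{2(\gamma-g(a))}.$$

If $E=\mathbb T$, then $h\equiv1$. Otherwise $0<g(a)<\gamma$ by the maximum principle, so $h(a)>1$ for every $a$.

Order the noise zeros so that $|f_1|\ge\dots\ge|f_n|$, and the eigenvalues of $A$ so that $h(a_1)\ge\dots\ge h(a_n)$. With $\Pi_a$ the spectral projector of $A$ at the eigenvalue $a$, put

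$$\tau_k=|f_k|\,h(a_k),\qquad H=\sum_a h(a)\Pi_a. \tag{6}$$

### 2.3 Algorithm 2

Let $\hat x_0=\sum_{k=0}^{2i-1}p_ku_k$ be the projection of $x_0^d$ onto $u_0,\dots,u_{2i-1}$, and let $\Sigma_i$ be its error covariance. In VODM these are $SR^{-1}U_{0|2i-1}$ and $P^d-SR^{-1}S^T$. Let $P>0$ solve $P=APA^T+K\Lambda K^T$. Start the Kalman filter

$$\hat x_{k+1}=A\hat x_k+Bu_k+K_k(y_k-C\hat x_k-Du_k) \tag{7}$$

from $\hat x_0$, with error covariance $\Delta_0=P+\Sigma_i$. Put $\mathcal P_k=(A-K_{k-1}C)\cdots(A-K_0C)$, and let $\Gamma_i$ be the observability matrix with $i$ block rows.

By Theorems 2 and 3 and section 6.1 of VODM, the two oblique projections in Algorithm 2 equal $\Gamma_i\tilde x$ and $\Gamma_{i-1}\tilde x^+$, where

$$\tilde x=\hat x_i-\mathcal P_i\xi,\qquad \tilde x^+=\hat x_{i+1}-\mathcal P_{i+1}(\xi-p_iu_i),\qquad \xi=\sum_{k=i}^{2i-1}p_ku_k. \tag{8}$$

Thus $\xi$ is the second factor in (1). The algorithm extracts the states by a singular value decomposition (SVD) and solves the regression

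$$\min\left\|\begin{pmatrix}\tilde x^+\\ y_i\end{pmatrix}-\begin{pmatrix}\tilde A&\tilde B\\ \tilde C&\tilde D\end{pmatrix}\begin{pmatrix}\tilde x\\ u_i\end{pmatrix}\right\|. \tag{9}$$

We use the basis of (8). The SVD picks another one, which changes neither the poles nor the transfer function.

**Lemma 1.** *Put $W_i=\sum_{s<i}(F^T)^sC^T\Lambda^{-1}CF^s$ and $M_i=(I+(P+\Sigma_i)W_i)^{-1}$.*

*(a) $\mathcal P_i=F^iM_i$, and $M_i$ and $M_i^{-1}$ are bounded. Moreover $K_i\to K$ and $\|x_i-\hat x_i\|\to0$.*

*(b) The component of $\tilde x$ orthogonal to the input process has covariance tending to $P$. Hence, for large $i$, the SVD has rank $n$, problem (9) has a unique solution, and $\tilde C$ is bounded.*

*(c) For these $i$,*

$$\tilde A=A+K_i(\tilde C-C),\qquad \tilde B=B+K_i(\tilde D-D)+\mathcal P_{i+1}p_i. \tag{10}$$

The proof is in Appendix A. Part (b) also shows that the regressors of Algorithm 1 have full rank. That algorithm therefore returns the exact pair $(A,C)$, up to similarity, for all large $i$.

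## 3 The Discarded Term

*This section determines the exponential size of $\xi$ in every direction.*

**Theorem 1 (Discarded term).** *Suppose $E\ne\mathbb T$. Then, uniformly over complex row vectors $c$,*

$$\|c\xi\|\;\approx\;\inf_d\|c\xi+du_i\|\;\approx\;e^{2\gamma i}(c\Sigma_ic^*)^{1/2}\;\approx\;|cH^i|, \tag{11}$$

*and $|cp_i|\lesssim|cH^i|$. If $E=\mathbb T$, then $\|c\xi\|+|cp_i|\lesssim|c|$.*

The proof is in Appendix B. With a gap, the inputs determine $x_0^d$ with an exponentially small error. The future half of that estimate has covariance $e^{4\gamma i}\Sigma_i$, up to subexponential factors, and it grows exponentially in every direction. The proviso of VODM therefore fails for every system as soon as there is a gap. The fate of the algorithm depends on the competition between $F^i$ and $H^i$.

## 4 The Identified Poles

*We first treat any number of outputs, and then obtain a sharp threshold for one output.*

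### 4.1 Multivariable systems

**Theorem 2 (The two extreme regimes).**

*(a) If $\tau_1<1$, then $|\tilde A-A|+|\tilde B-B|+|\tilde C-C|+|\tilde D-D|\lesssim\tau_1^i$.*

*(b) If $\tau_n>1$, then $\tilde C\to0$ and $\tilde A\to A-KC$.*

**Corollary 1.** *For an input satisfying (U), Algorithm 2 converges to the plant for every system satisfying (S) if and only if $E=\mathbb T$. If $E\neq\mathbb T$, then for every stable minimal plant there is a noise model satisfying (S) for which no identified pole approaches a plant pole.*

Indeed, without a gap $\tau_1=|f_1|<1$, and no lower bound on the density is needed. With a gap, observability lets us choose $K$ so that the noise zeros lie in the interval $(1/h(a_n),1)$ and differ from the poles. Then $\tau_n>1$. The pair $(A,K)$ is controllable because $A$ and $F$ have no common eigenvalue.

### 4.2 Single-output systems

**Theorem 3 (Sharp threshold).** *Suppose $l=1$ and $E\ne\mathbb T$.*

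*(a) For $k\le n$, the $k$-th singular value $s_k$ in the SVD step satisfies $s_k^{1/i}\to\max(1,\tau_k)$.*

*(b) If $\tau_1>1$, the characteristic polynomial of $\tilde A$ does not converge to that of $A$. Consequently the identified impulse response does not converge to the true one.*

*(c) If $\tau_r>1$, and either $r=n$ or $|f_r|>|f_{r+1}|$, then $r$ of the identified poles converge to $f_1,\dots,f_r$.*

Both theorems are proved in Appendix C. No genericity assumption is made, and repeated eigenvalues are allowed. With Theorem 2(a), part (b) places the threshold exactly at $\tau_1=1$.

Part (c) shows that the noise zeros capture the poles in order, starting with the slowest zero. Part (a) shows that order selection is affected too. If exactly $r$ of the $\tau_k$ exceed one, with $0<r<n$, a spurious and exponentially large gap opens between $s_r$ and $s_{r+1}$.

## 5 Shifted States

*This section treats the CVA variant, which has a different wrong limit.*

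In CVA the next state is the time shift of $\tilde x$, rather than $\tilde x^+$. With infinite data and the true order, nonsingular weights in the SVD only change the state basis. We call (9), with this one replacement, the *shifted algorithm*.

For the low-pass band $E=\{e^{\iota\theta}:|\theta|\le\omega\}$, $0<\omega<\pi$, we have $g=\log|\Psi|$, where

$$\Psi(z)=\frac{z-1+\sqrt{z^2-2z\cos\omega+1}}{2\sin(\omega/2)}. \tag{12}$$

The root is cut along $E$ and behaves like $z$ at infinity. The function $\Psi$ maps the complement of $E$ conformally onto the exterior of the unit disc.

**Theorem 4 (Poles at the Nyquist frequency).** *Suppose that $m=1$, that $E$ is a low-pass band, and that $\tau_n>1$. Then all $n$ poles of the shifted algorithm converge to $-1$. For $z\neq-1$, its transfer function converges to the least squares approximation in $L^2(\mu)$ of $D+C(zI-A)^{-1}B$ by functions of the form*

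$$d_0+\frac{d_1}{z+1}+\dots+\frac{d_n}{(z+1)^n}.$$

The proof is in Appendix D. The limiting poles depend neither on the plant nor on the noise.

## 6 Examples

### 6.1 First order systems

For a pole $a$, a noise zero $f$ and a low-pass input, (12) gives

$$\tau_1=|f|\left(\frac{2+2\cos(\omega/2)}{1-a+|e^{\iota\omega}-a|}\right)^2 .$$

The pole of Algorithm 2 tends to $a$ if $\tau_1<1$, and to $f$ if $\tau_1>1$. For $a=0$ and $f=1/2$, the transition occurs at $\omega\simeq0.728\pi$.

The simulation example of VODM has $a=0.949$ and $f\simeq0.9996$. An ideal low-pass input gives $\tau_1\simeq5.7$ for $\omega=\pi/2$, and still $\tau_1\simeq1.37$ for $\omega=0.9\pi$. In both cases Algorithm 1 returns $0.949$, Algorithm 2 tends to $f$, and the shifted algorithm tends to $-1$. The input that VODM actually used contained added white noise, so it had no gap.

### 6.2 A noise floor

Add to a band-limited input an uncorrelated white signal with covariance $\sigma^2I$. For fixed $\sigma>0$, Theorem 2(a) gives convergence as $i\to\infty$. However, if $\sigma\le e^{-2\gamma i}$, then (5) shows that (4) still holds with the original set $E$.

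Appendices A to C use the input only through (4) and through upper and lower bounds on the covariance of $u_0$. So Theorems 1 to 3 hold along every sequence $\sigma_i\le e^{-2\gamma i}$.

In particular, let $\tau_n>1$ and $\epsilon>0$. There is an $i_0$, independent of $\sigma$, such that the identified poles are within $\epsilon$ of the noise zeros whenever

$$i_0\le i\le\frac{\log(1/\sigma)}{2\gamma}.$$

The failure thus also occurs, over a range of horizons, for spectra that are bounded away from zero.

## 7 Conclusions

Under (S) and (U), increasing the horizon removes the bias of Algorithm 2 for all systems precisely when the input spectrum has no gap. With a gap, the Green function of the support determines the size of the discarded term and, for one output, the threshold for convergence.

We have not settled the critical case $\tau_1=1$, or the range $\tau_n\le1<\tau_1$ for several outputs. Unequal horizons, modes not excited by the noise, and finite data also remain open.

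# Appendices

## A Proof of Lemma 1

(a) Let $\Delta_k$ be the error covariance of (7). For the innovation model, the filter equations read

$$K_k=K+F\Delta_kC^T(\Lambda+C\Delta_kC^T)^{-1},$$

$$A-K_kC=F(I+\Delta_kC^T\Lambda^{-1}C)^{-1},\qquad \Delta_{k+1}=(A-K_kC)\Delta_kF^T.$$

Put $Y_k=(I+\Delta_0W_k)^{-1}$. Then $\mathcal P_k=F^kY_k$ and $\Delta_k=F^kY_k\Delta_0(F^T)^k$ by induction, the induction step being

$$(I+\Delta_kC^T\Lambda^{-1}C)F^kY_{k+1}=F^kY_k.$$

The matrices $\Delta_0$ and $W_i$ stay in a compact set of positive semidefinite matrices. So $M_i=Y_i$ and its inverse are bounded. Hence $\Delta_i\to0$ and $K_i\to K$.

(b) The variable $\xi$ is a function of the input, and $\|\hat x_i-x_i\|\to0$. So the component of $\tilde x$ orthogonal to the input differs by $o(1)$ from that of $x_i$, which has covariance $P$. This gives the rank statements. It also bounds $\tilde C$, because $\|\tilde C\tilde x+\tilde Du_i\|\le\|y_i\|$.

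(c) Equations (7) and (8) give the exact relation

$$\tilde x^+=(A-K_iC)\tilde x+(B-K_iD+\mathcal P_{i+1}p_i)u_i+K_iy_i.$$

Projecting onto $(\tilde x,u_i)$ gives (10). □

## B Proof of Theorem 1

If $E=\mathbb T$, then $\|c\hat x_0\|\le\text{const}\,|c|$. By (4), all the coefficients $cp_k$ are $\lesssim|c|$, which proves the last claim. From now on $E\neq\mathbb T$.

Put $N=2i$, let $\chi$ be the characteristic polynomial of $A$, and define

$$G_c(z)=c(zI-A)^{-1}B,\qquad \varepsilon_c=G_c-\sum_{k<N}cp_kz^k .$$

Then $\|\varepsilon_c\|^2=c\Sigma_ic^*$. Moreover $\varepsilon_c$ has minimal norm among the functions that differ from $G_c$ by a polynomial of degree less than $N$. The polynomial $\chi\varepsilon_c$ has degree less than $N+n$. So (4) and (5) give

$$|\chi(z)\varepsilon_c(z)|\lesssim e^{Ng(z)}\|\varepsilon_c\|\quad\text{locally uniformly in }\mathbb C. \tag{13}$$

**Step 1: the size of $\varepsilon_c$.** Let $Q_N$ be a Fekete polynomial of degree $N$ for $E$, scaled so that $\max_E|Q_N|=1$. Its zeros lie in $E$, and $|Q_N|\approx e^{Ng}$ locally uniformly off $E$ (Ransford, 1995, section 5.5).

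Let $\psi$ be the sum of the principal parts of $\varepsilon_c/Q_N$ at the eigenvalues of $A$. The function $Q_N\psi-\varepsilon_c$ has no finite poles and is $O(z^{N-1})$ at infinity. It is therefore a polynomial of degree less than $N$. By minimality and (4),

$$\|\varepsilon_c\|\le\|Q_N\psi\|\lesssim\max_E|\psi|.$$

For each fixed small $\varrho>0$, Cauchy's formula now gives

$$\|\varepsilon_c\|\lesssim\sum_a\max_{|z-a|=\varrho}|\varepsilon_c/Q_N|. \tag{14}$$

The same bound holds with $G_{c\Pi_a}$ in place of $\varepsilon_c$ in the term indexed by $a$, since $G_{c\Pi_a}$ is the principal part of $\varepsilon_c$ at $a$. As $\varrho$ is arbitrary,

$$\|\varepsilon_c\|\lesssim\sum_a|c\Pi_a|e^{-Ng(a)}.$$

Conversely, $c\mapsto G_c$ is injective by controllability. Hence

$$|c\Pi_a|\le\text{const}(\varrho)\max_{|z-a|=\varrho}|\varepsilon_c|.$$

Applying (13) and letting $\varrho\to0$ gives $|c\Pi_a|\lesssim e^{Ng(a)}\|\varepsilon_c\|$. Together, the two bounds prove $\|\varepsilon_c\|\approx e^{-N\gamma}|cH^i|$, which is the last relation in (11).

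**Step 2: $\varepsilon_c$ has maximal growth.** Normalize $c$ so that $\|\varepsilon_c\|=1$. The function $\chi\varepsilon_c/Q_N$ is analytic on the connected set $\mathbb C\setminus E$. By (13) it is $\lesssim1$ on compact subsets, and by (14) its maximum over one fixed compact subset is $\gtrsim1$. By the two-constants theorem, its maximum over any fixed closed disc in $\mathbb C\setminus E$ is $\gtrsim1$.

Put $q=z^{-i}\varepsilon_c$ and $v=g-\frac12\log|z|$. For every small closed disc $V$ centred in a gap, we obtain

$$|q|\lesssim e^{Nv}\ \text{ near }\mathbb T,\qquad \max_V|q|\gtrsim e^{N\min_Vv}. \tag{15}$$

Let $z_*\in\mathbb T\setminus E$ be a point where $g=\gamma$. The tangential derivative of $v$ vanishes there. By (3) we have $v(1/\bar z)=v(z)$, so the radial derivative vanishes too. Hence there is an $L>0$ such that, for small $t$,

$$|v(z)-\gamma|\le Lt^2\quad\text{when }|z-z_*|\le t. \tag{16}$$

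**Step 3: splitting $q$.** Write $q=q_++q_-$, with

$$q_+=-\sum_{k=i}^{N-1}cp_kz^{k-i}.$$

Then $\|q_+\|=\|c\xi\|$. The function $q_-$ is analytic on and outside $\mathbb T$ and vanishes at infinity. The coefficients of $q_+$ are thus Fourier coefficients of $q$, and they are $\lesssim e^{N\gamma}$ by (15). This proves the upper bounds for $\|c\xi\|$ and $|cp_i|$.

Suppose the lower bound fails. Then there are $\eta\in(0,\gamma)$, a subsequence, and rows $c,d$ depending on $i$, such that

$$\|q_+-d\|\le e^{N(\gamma-\eta)}.$$

Necessarily $|d|\lesssim e^{N\gamma}$. Replace $q_\pm$ by $q_\pm\mp d$. Both functions are $\lesssim e^{N\gamma}$ on $\mathbb T$. Both are $\lesssim e^{N(\gamma-\eta)}$ on $E$, by (4) and because $|q|\lesssim1$ there.

The functions $\log|q_\pm|$ are subharmonic inside and outside $\mathbb T$ respectively, and the Poisson kernel is at least $(1-|z|)/2$. So there is a $\beta>0$, depending only on $\eta$ and $E$, such that for $|z|\le1$

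$$\tfrac1N\log\max\big(|q_+(z)|,\,|q_-(1/\bar z)|\big)\le\gamma-\beta(1-|z|)+o(1). \tag{17}$$

Consider the disc $|z-z_*|\le t$. On its part inside $\mathbb T$ we bound $q_+$ by (17). On its part outside $\mathbb T$ we write $q_+=q-q_-$ and use (15), (16) and (17). On the whole disc this gives

$$\tfrac1N\log|q_+|\le\gamma+Lt^2+o(1).$$

On the quarter of the boundary that faces the origin, $1-|z|\ge t/2$ for small $t$. There (17) improves the bound to $\gamma-\beta t/2+o(1)$. The Poisson kernel of the disc is at least $1/3$ on $V=\{|z-z_*|\le t/2\}$. Therefore

$$\tfrac1N\log|q_+|\le\gamma+Lt^2-\beta t/24+o(1)\quad\text{on }V.$$

The outward quarter gives the same bound for $q_-$, and so the bound holds for $q$. But (15) and (16) give

$$\tfrac1N\log\max_V|q|\ge\gamma-Lt^2-o(1).$$

This is a contradiction for small $t<\beta/(48L)$. □

## C Proofs of Theorems 2 and 3

Put $\delta=\mathcal P_i\xi$ and $Z_i=F^iM_iH^i$.

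### C.1 Theorem 2

(a) By Theorem 1, both $\|\delta\|$ and $|\mathcal P_{i+1}p_i|$ are $\lesssim\tau_1^i$. The innovation $y_i-C\hat x_i-Du_i$ is orthogonal to $\tilde x$ and $u_i$. So $(\tilde C-C,\tilde D-D)$ is the coefficient in the regression of $C\delta$ on $(\tilde x,u_i)$.

The covariance of these regressors differs by $o(1)$ from that of $(x_i,u_i)$, which is positive definite. The coefficient is therefore $O(\|\delta\|)$, and (10) completes the proof.

(b) Whenever $E\neq\mathbb T$, the variable

$$\tilde C\delta-\tilde Du_i=\tilde C\hat x_i-(\tilde C\tilde x+\tilde Du_i)$$

is bounded, by Lemma 1(b). Applying (11) to the rows of $\tilde C\mathcal P_i$ gives

$$|\tilde CZ_i|\lesssim1. \tag{18}$$

If $\tau_n>1$, then $E\ne\mathbb T$ and $|Z_i^{-1}|\lesssim\tau_n^{-i}$. So $\tilde C\to0$, and $\tilde A\to F$ by (10). □

### C.2 A transversality lemma

Now let $l=1$ and $E\ne\mathbb T$. By (11), $\Sigma_i\to0$ exponentially. Hence $M_i\to M=(I+PW)^{-1}$ exponentially, where $W=\lim W_i$.

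**Lemma 2.** *Let $V\subset\mathbb C^n$ be $A$-invariant of dimension $k$, and let $V'$ be $F$-invariant of codimension $k$. Then the map $X:V\to\mathbb C^n/V'$ induced by $M$ is invertible.*

**Proof.** The Lyapunov equations for $P$ and $W$ give

$$A(I+PW)-(I+PW)F=(K\Lambda+APC^T)(\Lambda^{-1}C-K^TWF).$$

Hence $MA-FM=bc$ for a column $b$ and a row $c$.

The function $1+C(zI-A)^{-1}K=\det(zI-F)/\det(zI-A)$ has degree $n$ by (S). So $A$ and $F$ have no common eigenvalue. If $w$ were a left eigenvector of $F$ with $wb=0$, then $wM$ would be a left eigenvector of $A$ with the same eigenvalue. Thus $(F,b)$ is controllable. In the same way, $(A,c)$ is observable.

These properties pass to the quotient and to the restriction. So $XA_1-F_1X=b_1c_1$, with $(F_1,b_1)$ controllable and $(A_1,c_1)$ observable. Such a solution $X$ is invertible (de Souza & Bhattacharyya, 1981). Indeed, if $Xw=0$, then

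$$X(zI-A_1)^{-1}w=(zI-F_1)^{-1}b_1\cdot c_1(zI-A_1)^{-1}w.$$

The left side has no pole at the eigenvalues of $F_1$. By controllability, the scalar $c_1(zI-A_1)^{-1}w$ must vanish at all $k$ of them, counted with multiplicity. Its numerator has degree less than $k$, so it vanishes identically. Then $w=0$ by observability. □

### C.3 Theorem 3

For each $k$, choose an $A$-invariant subspace $V_k$ with eigenvalues $a_1,\dots,a_k$, and an $F$-invariant subspace $V'_k$ with eigenvalues $f_{k+1},\dots,f_n$. The diagonalizable matrix $H$ is a polynomial in $A$, so it preserves $V_k$.

(a) The product of the $k$ largest singular values of $Z_i$ is the norm of its $k$-th exterior power. It is therefore $\lesssim(\tau_1\cdots\tau_k)^i$. By Lemma 2, the map $V_k\to\mathbb C^n/V_k'$ induced by $Z_i$ has determinant of modulus at least $\text{const}\,(\tau_1\cdots\tau_k)^i$. Hence the $k$-th singular value of $Z_i$ is $\approx\tau_k^i$.

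By (11) and the min-max principle, the same holds for the $k$-th singular value of $\delta$, meaning that of the square root of its covariance. The singular values of $\tilde x=\hat x_i-\delta$ differ from those of $\delta$ by $O(1)$, and they are bounded below by Lemma 1(b). Finally, the singular values of $\Gamma_i$ are bounded above and below. This proves (a).

(b) Suppose the characteristic polynomials converge to that of $A$. If $C'$ is a limit point of $\tilde C$, then $A+K(C'-C)$ and $A$ have the same characteristic polynomial, by (10). So $(C'-C)(zI-A)^{-1}K\equiv0$, and $C'=C$ by controllability. Thus $\tilde C\to C$.

Let $w$ span $V_1$, and put $v_i=F^iMw$. Lemma 2 gives $|v_i|\ge\text{const}\,|f_1|^i$. By (18) and $\tau_1>1$,

$$|\tilde CF^iM_iw|\lesssim h(a_1)^{-i},$$

which is exponentially smaller than $|f_1|^i$. Also $|F^i(M_i-M)w|=o(|f_1|^i)$. So $\tilde Cv_i=o(|v_i|)$, and hence $Cv_i=o(|v_i|)$.

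Since $v_{i+s}=F^sv_i$, it follows that $CF^sv_i=o(|v_i|)$ for $s=0,\dots,n-1$. This contradicts the observability of $(F,C)$.

The plant is minimal of order $n$. So convergence of the impulse responses would imply convergence of the characteristic polynomials, by the Cayley–Hamilton theorem.

(c) Let $V_F$ be the spectral subspace of $F$ for $f_1,\dots,f_r$, and let $\Pi$ project onto $V_F$ along $V_r'$. By Lemma 2, the map $\Pi M_i:V_r\to V_F$ has a bounded inverse for large $i$.

Fix $v\in V_F$, and choose $w_i\in V_r$ with $F^i\Pi M_iw_i=v$. Then $|w_i|\lesssim|f_r|^{-i}$. The separation between $|f_r|$ and $|f_{r+1}|$ gives $F^iM_iw_i\to v$. By (18),

$$|\tilde CF^iM_iw_i|\lesssim|H^{-i}w_i|\lesssim\tau_r^{-i}.$$

Since $\tilde C$ is bounded, $\tilde Cv\to0$. By (10), $\tilde A$ is bounded and each of its limit points agrees with $F$ on $V_F$. This proves (c). □

## D Proof of Theorem 4

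We keep the notation of Appendix B, without normalizing $c$. The main task is to show that the space $\{q_+\}$, as $c$ varies, has a basis converging uniformly on $E$ to $(z+1)^{-1},\dots,(z+1)^{-n}$.

**Step 1: the space of errors.** Let $\varphi_k$ be the orthonormal polynomials for $\mu/|\chi|^2$. Bello Hernández & López Lagomasino (1998) proved the following. For a measure supported on an arc, with density positive almost everywhere on it, $\varphi_{k+1}/\varphi_k\to\Psi$ locally uniformly off the arc.

Consecutive polynomials share a zero only if $\varphi_{k+1}=z\varphi_k$. So $\varphi_k$ is eventually free of zeros on each compact set off $E$.

Put $d=N+n-1$. In $L^2(\mu/|\chi|^2)$, the polynomials $\chi\varepsilon_c$ form the orthogonal complement of the multiples of $\chi$ among the polynomials of degree at most $d$. This complement is spanned by the kernels

$$\mathcal K(z,a)=\sum_{k\le d}\varphi_k(z)\overline{\varphi_k(a)}$$

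at the eigenvalues $a$ of $A$, together with their $\bar a$-derivatives at repeated eigenvalues. With $\Theta=1/\Psi$, the ratio asymptotics and dominated convergence give

$$\frac{\mathcal K(z,a)}{\varphi_d(z)\overline{\varphi_d(a)}}\to\frac1{1-\Theta(z)\overline{\Theta(a)}},$$

locally uniformly in both variables off $E$. Hence $\{\varepsilon_c\}=\varphi_d\,\mathcal Y_i$, where $\mathcal Y_i$ has a basis converging to a basis of

$$\mathcal Y=\left\{\frac{b(\Theta(z))}{\chi(z)\prod_k\big(1-\Theta(z)\overline{\Theta(a_k)}\big)}:\ \deg b<n\right\}.$$

The convergence is locally uniform off $E$ and the eigenvalues of $A$.

Since $\Theta'(-1)\ne0$, no nonzero element of $\mathcal Y$ vanishes to order $n$ at $-1$. So for any sequence $w_i\to-1$, the space $\mathcal Y_i$ has a locally uniformly bounded basis $\psi_0,\dots,\psi_{n-1}$ with

$$\psi_k(w)=(w-w_i)^k\big(1+O(w-w_i)\big).$$

**Step 2: the saddle point.** In the gap, (12) gives

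$$g(e^{\iota\theta})=\operatorname{arcosh}\frac{\sin(\theta/2)}{\sin(\omega/2)}.$$

So the maximum $\gamma$ is attained only at $-1$, with second derivative $-\kappa$ in $\theta$, where $\kappa=1/(4\cos(\omega/2))$.

Put $\phi_i(w)=w^{-i}\varphi_d(w)$. Near $-1$, the function $\phi_i'/(N\phi_i)$ converges uniformly to $\Psi'/\Psi-1/(2w)$. This limit has a simple zero at $-1$. By Hurwitz's theorem and real symmetry, $\phi_i'$ has a real zero $w_i\to-1$.

On a short arc $J_i=\{w_ie^{\iota\theta}:|\theta|\le\theta_0\}$ we then have

$$\phi_i(w)=\phi_i(w_i)\exp\!\big(-N(\kappa_i\theta^2/2+O(\theta^3))\big),\qquad\kappa_i\to\kappa .$$

Define

$$\mathcal L_i(\psi)=\frac{\sqrt N}{\iota w_i\phi_i(w_i)}\int_{J_i}\phi_i\psi\,dw .$$

Substitute $\theta=x/\sqrt N$ and use dominated convergence. Uniformly over bounded analytic $\psi$ on a fixed neighbourhood of the arcs, this gives

$$\mathcal L_i\big((w-w_i)^k\psi\big)=N^{-k/2}\big(\beta_k\psi(w_i)+o(1)\big),\qquad\beta_k=\int_{\mathbb R}(-\iota x)^ke^{-\kappa x^2/2}dx. \tag{19}$$

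The Hankel matrix $(\beta_{k+s})_{k,s<n}$ is a positive definite moment matrix multiplied on both sides by an invertible diagonal matrix. It is therefore invertible.

**Step 3: the limit of $q_+$.** Take $q=\phi_i\psi_k$ and $z\in E$. Then

$$q_+(z)=\frac1{2\pi\iota}\oint\frac{q(w)}{w-z}\,dw$$

over any contour surrounding $E$, the origin and the eigenvalues of $A$. Use $J_i$, completed by two radial segments and an arc of fixed radius slightly larger than one. On the completion, $v\le\gamma-\eta$ for some $\eta>0$, whereas $|\phi_i(w_i)|\approx e^{N\gamma}$. So, up to a nonzero factor independent of $z$,

$$q_+(z)=\mathcal L_i\Big(\frac{\psi_k(w)}{z-w}\Big)+O(e^{-\eta N/2}).$$

Now insert the expansion

$$\frac1{z-w}=\sum_{s<n}\frac{(w-w_i)^s}{(z-w_i)^{s+1}}+\frac{(w-w_i)^n}{(z-w_i)^n(z-w)}.$$

By (19), the space $\{q_+\}$ contains, for $k=0,\dots,n-1$, functions of the form

$$\sum_{s<n}\big(\beta_{k+s}+o(1)\big)\frac{N^{-s/2}}{(z-w_i)^{s+1}}+O(N^{-n/2}).$$

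The $o(1)$ terms do not depend on $z$, and the remainder is uniform on $E$. Invert the coefficient matrix, and multiply the $s$-th resulting function by $N^{s/2}$. This gives the functions $(z-w_i)^{-s-1}+O(N^{-1/2})$, which form the required basis.

**Step 4: the regression.** Let $\zeta^{(s)}$ be the input filtered by $(z+1)^{-s}$. This process is stationary, because $-1\notin E$. By Step 3, the components of $\xi$ span a space with a basis $\zeta_i^{(s)}+o(1)$, $s=1,\dots,n$.

Since $\tau_n>1$, the matrix $\mathcal P_i$ is invertible, and (11) gives $\|c\hat x_i\|=o(\|c\delta\|)$ uniformly in $c$. So the span of the components of $\tilde x$ has a basis of the same form.

The variables $u_i=\zeta_i^{(0)},\zeta_i^{(1)},\dots,\zeta_i^{(n)}$ are linearly independent, and their covariance does not depend on $i$. In this basis, the coefficients of the shifted regression therefore converge to those obtained from the $\zeta^{(s)}$ themselves. These processes satisfy exactly

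$$\zeta^{(s)}_{i+1}=-\zeta_i^{(s)}+\zeta_i^{(s-1)},\qquad s=1,\dots,n.$$

So the state matrix tends to a Jordan block with eigenvalue $-1$. The output equation tends to the projection of $y_i$ onto $\zeta_i^{(0)},\dots,\zeta_i^{(n)}$. Since the noise is uncorrelated with the input, this projection is the stated least squares approximation. □
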